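\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{A sharp threshold for the wisdom of crowds\\ in three-body averaging dynamics on hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents repeatedly take linear averages of independent opinions, their consensus is asymptotically deterministic, provided that each agent has a vanishing share of the connections. We ask whether this remains true for three-body averaging, where a vertex weights each neighboring pair $\{j,k\}$ by $s(\lambda|x_j-x_k|)$ and the average state is not conserved. For the Gaussian interaction $s(x)=e^{-x^2}$, we prove that the answer changes exactly at $|\lambda|=1/\sqrt2$. Below this value the dynamics is Lipschitz in the initial states, uniformly over all times and all hypergraphs, and the consensus value concentrates without any density, regularity, or spectral assumption. Above it there are hypergraphs on which four agents of vanishing weight move the consensus by a constant, with high probability over i.i.d.\ initial states. There are also simple hypergraphs of bounded degree on which one agent can do so. Our criteria apply to general interactions. For $s(x)=e^x$ they give stability on every hypergraph in the whole range $|\lambda|<1/2$ considered by Cruciani, Giacomelli, and Lee, and its failure for $\lambda<-1$.
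\end{abstract}

\section{Introduction}

In DeGroot's model~\cite{DeG74}, the agents of a network replace their opinions by the average opinion of their neighbors until they agree. The consensus value is a fixed weighted average of the initial opinions. Golub and Jackson~\cite{GJ10} showed that a large network averages out independent individual errors if and only if the largest of these weights tends to zero, a property known as the \emph{wisdom of crowds}. On an undirected network the weights are proportional to the degrees. Sparsity, communities, and bottlenecks therefore play no role in the criterion.

Neuh\"auser, Mellor, and Lambiotte~\cite{NML20} introduced a consensus model with three-body interactions, in which the influence of two agents on a third depends on how much the two agree. Larger groups are treated in~\cite{SNL21}. In these models the average opinion drifts, so the consensus value depends on the entire trajectory. Cruciani, Giacomelli, and Lee~\cite{CGL23} studied the discrete-time version
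\begin{equation}\label{eq:intro}
x_i^{(t+1)}=\frac{\sum_{\{j,k\}\in N_i}s\big(\lambda|x_j^{(t)}-x_k^{(t)}|\big)\,\frac{x_j^{(t)}+x_k^{(t)}}2}{\sum_{\{j,k\}\in N_i}s\big(\lambda|x_j^{(t)}-x_k^{(t)}|\big)},
\end{equation}
where $N_i$ lists the pairs that form a hyperedge with $i$. For i.i.d.\ binary initial states and $|\lambda|<1/2$, their Theorem~4.11 identifies the consensus value as a shifted average, on hypergraphs that are sufficiently dense and well connected. They observe that the restriction on $\lambda$ is inessential on such hypergraphs. They also ask whether the result extends to general topologies, possibly with corrections~\cite[Remark~4.5 and Section~8]{CGL23}. Any such extension presupposes the wisdom of crowds: the consensus value must not hinge on the opinions of a few agents.

The closest general result we know is due to Cerreia-Vioglio, Corrao, and Lanzani~\cite{CCL24}. They treat \emph{monotone} translation-invariant update rules, and obtain the wisdom of crowds from a trade-off between the connectivity of the network and the nonlinearity of the rule. For mean-field averaging with Gaussian weights, time-uniform stability is derived in~\cite{Att26} from the contraction of the range of the states. Neither approach covers~\eqref{eq:intro} in general. The update need not be monotone, and disagreement may persist across bottlenecks for an arbitrarily long time.

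\paragraph{Our contribution}
We show that the wisdom of crowds undergoes a phase transition in the interaction strength. Let $\kappa(d)=-\frac{\mathrm d}{\mathrm dd}\log s(\lambda d)$, and let the states lie in $[-1,1]$.

Suppose first that $(2-d)|\kappa(d)|<1$ for all $d\in[0,2]$. We prove that the difference between two trajectories of~\eqref{eq:intro} is controlled by the linear dynamics, with constants independent of the time and of the hypergraph (Theorem~\ref{thm:stable}). As a consequence, the degree condition of Golub and Jackson alone makes the consensus value concentrate.

Suppose instead that $\kappa(1)>1$. We construct hypergraphs satisfying the same degree condition on which, for i.i.d.\ initial states, four vertices move the consensus value by a constant (Theorem~\ref{thm:random}). On these hypergraphs no deterministic prediction of the consensus value is possible, whatever corrections it includes.

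For the Gaussian interaction the two conditions meet, and we obtain the exact threshold $|\lambda|=1/\sqrt2$ (Theorem~\ref{thm:main}). They also meet, at $\lambda=-1/2$, for $s(x)=\exp(x+\frac43x^3)$, which satisfies the assumptions of~\cite{CGL23}. The construction for i.i.d.\ states uses repeated hyperedges, which we can avoid for slightly stronger interactions. For the worst-case influence of one vertex, the Gaussian threshold is sharp already among simple hypergraphs of bounded degree (Theorem~\ref{thm:sparse}).

\subsection{Link to hyperbolic geometry and martingale inequalities}
The derivative of one step of~\eqref{eq:intro} is a matrix with unit row sums, but its entries may be negative. Products of such matrices can be exponentially large. The key to our stability theorem is an analogue of the Schwarz--Pick lemma: the update does not increase the largest coordinatewise distance between two configurations, if distance is measured in the hyperbolic metric $|\mathrm dx|/(R^2-x^2)$ for a suitable $R>1$. We then use the slack in this inequality to replace the largest distance by an $L^q$ average. This second step is inspired by the reverse H\"older inequality for exponentials of BMO martingales~\cite{Kaz94}. Reducing a time-uniform estimate to a one-step inequality for a special function goes back to Burkholder~\cite{Bur84}. We do not use any result from these works.

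\subsection{Link to the Curie--Weiss model and nonlinear diffusion}
The condition $\kappa(1)>1$ says that the force $d\,s(\lambda d)$ is decreasing at $d=1$. A decreasing flux is the classical source of instability in the Perona--Malik equation~\cite{PM90}. With Gaussian weights, two agents placed between the opinions $+1$ and $-1$ perform a mean shift iteration~\cite{Che95}. Its fixed points solve the Curie--Weiss equation $v=\tanh(2\lambda^2v)$, whose bifurcation at $2\lambda^2=1$ is well known~\cite{Ell85}. Our results say that this small switch can steer an arbitrarily large network, and that no hypergraph can produce such an effect with a weaker interaction.

\subsection{Structure of the paper}
Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:linear} recalls the linear case. Section~\ref{sec:main} describes the switch and states our results. We prove stability in Section~\ref{sec:stable}. Sections~\ref{sec:random} and~\ref{sec:sparse} contain the constructions for random initial states and for bounded degree.

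\section{Notation and definitions}\label{sec:notation}

\paragraph{Hypergraph}
A hypergraph $\Gamma=(V,H)$ consists of a set $V$ of $n\ge3$ vertices and a finite multiset $H$ of three-element subsets of $V$. All hypergraphs are assumed to be connected. We write $A_{ijk}$ for the multiplicity of $\{i,j,k\}$ in $H$, and call $\Gamma$ \emph{simple} if no hyperedge is repeated. The multiset $N_i$ contains each pair $\{j,k\}$ exactly $A_{ijk}$ times, and $|N_i|$ is the degree of $i$.

\paragraph{Motif graph}
As in~\cite{CGL23}, we set
\[
W_{ij}:=\sum_kA_{ijk},\qquad D_{ii}:=2|N_i|,\qquad P:=D^{-1}W,\qquad \pi_i:=\frac{D_{ii}}{\sum_jD_{jj}}.
\]
The graph with weights $W$ is connected and contains a triangle. Hence $P$ is a primitive stochastic matrix and $(P^t)_{ij}\to\pi_j$ as $t\to\infty$.

\begin{definition}
A sequence of hypergraphs is \emph{decentralized} if $\pi_{\max}:=\max_i\pi_i$ tends to $0$.
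\end{definition}

\paragraph{Dynamics}
Put $g(d):=s(\lambda d)$. Then~\eqref{eq:intro} reads $\bx^{(t+1)}=F(\bx^{(t)})$, where, for $\bx\in[-1,1]^V$,
\begin{equation}\label{eq:F}
F_i(\bx):=\frac1{z_i}\sum_{\{j,k\}\in N_i}g(|x_j-x_k|)\,\frac{x_j+x_k}2,\qquad z_i:=\sum_{\{j,k\}\in N_i}g(|x_j-x_k|).
\end{equation}

\begin{assumption}[Standing assumption on the interaction]
The function $g$ is positive and continuously differentiable on $[0,2]$, and $g(0)=1$.
\end{assumption}

We will use the quantities
\[
\kappa(d):=-\frac{g'(d)}{g(d)},\qquad K:=\max_{0\le d\le2}|\kappa(d)|,\qquad \Lambda:=\max_{0\le d\le2}(2-d)|\kappa(d)|,
\]
and the odd function $\gamma(d):=d\,g(|d|)$. The ratio of any two values of $g$ is at most $e^{2K}$. For $d>0$, we have $\gamma'(d)<0$ if and only if $d\,\kappa(d)>1$.

\begin{proposition}[Consensus value]\label{prop:consensus}
There is a continuous odd function $\Phi:[-1,1]^V\to[-1,1]$ such that $F^t(\bx)\to\Phi(\bx)\mathbf 1$. For every $t$, we have $\min_iF_i^t(\bx)\le\Phi(\bx)\le\max_iF_i^t(\bx)$.
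\end{proposition}
\begin{proof}
We can write $F(\bx)=Q(\bx)\bx$, where $Q(\bx)$ is stochastic and $Q(\bx)\ge e^{-2K}P$ entrywise. The intervals $[\min_iF^t_i,\max_iF^t_i]$ are therefore nested. If all entries of $P^m$ are positive, their length decreases every $m$ steps by a factor smaller than $1$ and independent of $\bx$. So the convergence is uniform, and $\Phi$ inherits continuity and oddness from $F$.
\end{proof}

\paragraph{Probability}
A \emph{$p$-Rademacher random vector} has independent entries, equal to $+1$ with probability $p$ and to $-1$ otherwise. An event holds \emph{with high probability} if its probability tends to $1$ along the sequence of hypergraphs under consideration.

\section{Linear interaction}\label{sec:linear}
For $\lambda=0$ we have $F(\bx)=P\bx$ and $\Phi(\bx)=\sum_i\pi_ix_i$. Changing the initial states on a set $S$ moves the consensus value by at most $2\pi(S)$. If $\bx^{(0)}$ is a $p$-Rademacher random vector with $0<p<1$, then
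\[
\Var\Phi(\bx^{(0)})=4p(1-p)\|\pi\|_2^2,\qquad \pi_{\max}^2\le\|\pi\|_2^2\le\pi_{\max}.
\]
Thus the variance vanishes exactly along decentralized sequences. This is the criterion of~\cite{GJ10} in our setting.

\section{Nonlinear three-body interaction}\label{sec:main}

\subsection{A mean-field switch}
We begin with the computation that suggests the value of the threshold.

\begin{proposition}[Switch]\label{prop:switch}
Let $s(x)=e^{-x^2}$ and $\beta:=2\lambda^2$. Suppose that the only hyperedges containing $o$ or $o'$ are $\{o,o',i\}$ and $\{o,o',j\}$, each with multiplicity one. If $x_i=\mu+r$, $x_j=\mu-r$, and $x_o=x_{o'}=\mu+v$, then $F_o(\bx)=F_{o'}(\bx)=\mu+G(r,v)$, where
\[
G(r,v):=\tfrac12\big(v+r\tanh(\beta rv)\big).
\]
\end{proposition}
\begin{proof}
The two pairs seen by $o$, or by $o'$, have midpoints $\mu+(v\pm r)/2$. Their weights $e^{-\lambda^2(r\mp v)^2}$ are proportional to $e^{\pm\beta rv}$.
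\end{proof}

If $\beta r^2>1$, the map $G(r,\cdot)$ has two stable fixed points. The switch can then remember one bit for as long as $i$ and $j$ keep their states. Since $|r|\le1$, this requires $|\lambda|>1/\sqrt2$.

\subsection{General case and main result}

\begin{theorem}[Sharp threshold]\label{thm:main}
Let $s(x)=e^{-x^2}$, let $p\in(0,1)$, and let $\bx^{(0)}$ be a $p$-Rademacher random vector. Let $I(\Gamma)$ be the maximum of $|\Phi(\bx)-\Phi(\by)|$ over all $\bx,\by\in\{-1,1\}^V$ that differ in one coordinate.
\begin{enumerate}
\item[(i)] If $|\lambda|<1/\sqrt2$, then $\Var\Phi(\bx^{(0)})\to0$ and $I(\Gamma)\to0$ along every decentralized sequence.
\item[(ii)] If $|\lambda|>1/\sqrt2$, then $\liminf\Var\Phi(\bx^{(0)})>0$ along some decentralized sequence. Moreover, $\liminf I(\Gamma)>0$ along some decentralized sequence of simple hypergraphs of bounded degree.
\end{enumerate}
\end{theorem}

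This follows from the next three theorems. The first two hold for general interactions.

\begin{theorem}[Stability on every hypergraph]\label{thm:stable}
Suppose that $\Lambda<1$. There are finite constants $L,q>1$, depending only on $g$, such that for every hypergraph, all $\bx,\by\in[-1,1]^V$, every $i\in V$, and every $t\ge0$,
\begin{equation}\label{eq:pointwise}
|F_i^t(\bx)-F_i^t(\by)|\le L\Big(\sum_j(P^t)_{ij}|x_j-y_j|^q\Big)^{1/q}.
\end{equation}
In particular,
\begin{equation}\label{eq:lipschitz}
|\Phi(\bx)-\Phi(\by)|\le L\Big(\sum_j\pi_j|x_j-y_j|^q\Big)^{1/q}.
\end{equation}
If $\bx^{(0)}$ has independent entries in $[-1,1]$ and $\theta$ is a median of $\Phi(\bx^{(0)})$, then for every $z>0$,
\begin{equation}\label{eq:concentration}
\Pr\Big(|\Phi(\bx^{(0)})-\theta|>2L\big((1+z)\|\pi\|_2\big)^{1/q}\Big)\le2e^{-2z^2}.
\end{equation}
If $0<K\le1/100$, one can take $L=4/3$ and $q=1+20K$.
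\end{theorem}

For $p=1/2$ we can take $\theta=0$, because $\Phi$ is odd. For weak interactions and $\pi_{\max}=O(1/n)$, the fluctuations are $O(n^{-1/(2+40K)})$, close to the order $n^{-1/2}$ of the linear case. This includes the torus simulated in~\cite{CGL23}.

\begin{theorem}[A few vertices decide, for random initial states]\label{thm:random}
Let $\rho_*:=\frac{3+g(2)}{3+3g(2)}$, and assume one of the following:
\[
\text{(a)}\quad\kappa(1)>1\text{ and }p\in(0,1);\qquad\qquad
\text{(b)}\quad\rho_*\kappa(\rho_*)>1\text{ and }p=1/2.
\]
Then there are $\delta>0$ and a decentralized sequence of hypergraphs, each with a set $S$ of at most four vertices, such that, with high probability,
\[
\Phi(\bx^+)-\Phi(\bx^-)\ge\delta.
\]
Here $\bx^\pm$ are obtained from the same $p$-Rademacher random vector by setting all states in $S$ to $\pm1$. In case (b) the hypergraphs are simple.
\end{theorem}

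\begin{theorem}[One vertex decides, in bounded degree]\label{thm:sparse}
Let $s(x)=e^{-x^2}$ and $|\lambda|>1/\sqrt2$. There are $\delta>0$ and $k\in\mathbb N$, depending only on $\lambda$, and arbitrarily large simple hypergraphs $\Gamma$ of maximum degree $3k+1$ with $I(\Gamma)\ge\delta$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $\kappa(d)=2\lambda^2d$, so $\Lambda=\kappa(1)=2\lambda^2$. If $2\lambda^2<1$, then~\eqref{eq:lipschitz} gives $I(\Gamma)\le2L\pi_{\max}^{1/q}$. The variance tends to zero by~\eqref{eq:concentration}, since $|\Phi|\le1$.

If $2\lambda^2>1$, take the hypergraphs of Theorem~\ref{thm:random}(a). With high probability over the states outside $S$, one of the two values $\Phi(\bx^\pm)$ is at distance at least $\delta/2$ from $\Ex\Phi(\bx^{(0)})$. The states in $S$ are independent of the others, so
\[
\Var\Phi(\bx^{(0)})\ge(1-o(1))\min(p,1-p)^4\,\delta^2/4.
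\]
The last claim is Theorem~\ref{thm:sparse}, since bounded degree implies $\pi_{\max}=O(1/n)$.
\end{proof}

\begin{remark}[Other interactions]
The hypotheses of Theorems~\ref{thm:stable} and~\ref{thm:random} hold in the following ranges.
\begin{center}\normalfont
\begin{tabular}{c|c|c|c}
$s(x)$&Theorem~\ref{thm:stable}&Theorem~\ref{thm:random}(a)&Theorem~\ref{thm:random}(b)\\\hline
$\exp(-x^2)$&$|\lambda|<1/\sqrt2$&$|\lambda|>1/\sqrt2$&$|\lambda|\ge0.76$\\
$\exp(x+\frac43x^3)$&$|\lambda|<1/2$&$\lambda<-1/2$&$\lambda\le-0.53$\\
$\exp(x)$&$|\lambda|<1/2$&$\lambda<-1$&$\lambda\le-1.08$
\end{tabular}
\end{center}
In the second row, $\kappa(d)=-\lambda(1+4\lambda^2d^2)$, and we use $(2-d)(1+d^2)=2-d(1-d)^2\le2$. For the last column, note that $\rho_*$ increases as $g(2)$ decreases. We leave open the behavior at the critical point, the exact threshold for $s(x)=e^x$, and the exact threshold for i.i.d.\ states on simple hypergraphs.
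\end{remark}

\section{On the stability below the threshold}\label{sec:stable}
In this section we prove Theorem~\ref{thm:stable}. We estimate the effect of one neighboring pair, then that of one update, and finally we iterate.

\subsection{On a single pair}

\begin{lemma}\label{lem:pair}
Let $R>0$, $\phi(x):=R^2-x^2$, and $\vartheta\in(0,1]$. Let $m,h,r,\chi\in\mathbb R$ satisfy $|m|+|h|<R$ and $2(R-|h|)|\chi|\le\vartheta$. Then
\begin{equation}\label{eq:pair}
\tfrac12|1-2\chi r|\,\phi(m+h)+\tfrac12|1+2\chi r|\,\phi(m-h)\le\phi(m)+r^2-(1-\vartheta)(r^2+h^2).
\end{equation}
\end{lemma}
\begin{proof}
By scaling, assume $R=1$. The left-hand side is convex in $\chi$, and at $\chi=0$ it equals $\phi(m)+r^2-(r^2+h^2)$. Writing $\chi=\vartheta(\chi/\vartheta)+(1-\vartheta)\cdot0$, we see that it suffices to treat $\vartheta=1$.

Put $a:=1-m^2-h^2$, so that $\phi(m\pm h)=a\mp2mh>0$. Since $|b|+|c|=\max(|b+c|,|b-c|)$, the left-hand side of~\eqref{eq:pair} equals
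\[
\max\big(|a+4\chi rmh|,\ |2mh+2\chi ra|\big).
\]
We may therefore assume $m,h,r,\chi\ge0$. As $2\chi m\le2\chi(1-h)\le1$, the first entry is at most
\[
a+2rh\le a+h^2+r^2=\phi(m)+r^2.
\]
The second entry is at most $2mh+\chi^2a^2+r^2$. It remains to prove $\chi^2a^2\le1-m^2-2mh$. Write $h=1-y$ and $m=yw$, with $y\in(0,1]$ and $w\in[0,1]$. Then $\chi a\le a/(2y)=1-y(1+w^2)/2$, and
\[
1-m^2-2mh-\Big(1-y\,\frac{1+w^2}2\Big)^2
=y(1-y)(1-w)^2+y^2\Big(1-\frac{(1+w^2)^2}4\Big)\ge0.\qedhere
\]
\end{proof}

From now on we assume $\Lambda<1$. We put $\vartheta:=(1+\Lambda)/2$ and fix $R\in(1,2]$ such that $\Lambda+2(R-1)K\le\vartheta$. Then
\begin{equation}\label{eq:R}
(2R-d)|\kappa(d)|\le\vartheta<1\qquad\text{for all }d\in[0,2].
\end{equation}
If $K\le1/100$, we take $R=2$, which is allowed because $\Lambda\le2K$.

\subsection{On a single update}
Fix $\bx\in[-1,1]^V$ and $i\in V$, and let $u:=F_i(\bx)$. We denote by $\av{\cdot}$ the average over \emph{ordered} pairs $(j,k)$ with probabilities $A_{ijk}/D_{ii}$. Under this law, $j$ has distribution $(P_{ij})_j$. Define the following functions of $(j,k)$:
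\begin{gather*}
m:=\frac{x_j+x_k}2,\qquad h:=\frac{x_j-x_k}2,\qquad r:=m-u,\qquad \chi:=\kappa(2|h|)\sgn h,\\
\omega:=\frac{g(2|h|)}{\av{g(2|h|)}},\qquad Z:=\omega\,(1-2\chi r).
\end{gather*}
Exchanging $j$ and $k$ preserves $m,r,\omega$ and changes the signs of $h,\chi$. Since $u=\av{\omega m}$, it follows that
\[
\av{\omega r}=0,\qquad\av Z=\av\omega=1,\qquad\Sigma:=\av{\omega(r^2+h^2)}=\av{\omega(x_j-u)^2}.
\]

The function $Z$ represents the derivative of $F_i$. Indeed, let $\bx$ move along a Lipschitz curve. Almost everywhere on the set where $x_j=x_k$ we have $\dot x_j=\dot x_k$. So the derivative of $\log g(|x_j-x_k|)$ is $-\chi(\dot x_j-\dot x_k)$ almost everywhere, and differentiating~\eqref{eq:F} gives
\begin{equation}\label{eq:derivative}
\dot u=\av{\omega\,\frac{\dot x_j+\dot x_k}2}-\av{\omega\chi r\,(\dot x_j-\dot x_k)}=\av{Z\dot x_j}.
\end{equation}

\begin{remark}[Lack of monotonicity]
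For the Gaussian interaction, let $i$ see one pair with states $(1,-1)$ and many other pairs with states $(-1,-1)$. For the first pair, $Z/\omega$ is close to $1-8\lambda^2$. Thus $F$ can fail to be monotone as soon as $|\lambda|$ exceeds half of the threshold.
\end{remark}

\begin{lemma}\label{lem:update}
There is $\alpha>0$, depending only on $g$, such that
\[
\av{|Z|^{1+\alpha}\phi(x_j)}\le\phi(u).
\]
If $0<K\le1/100$, one can take $\alpha=1/(20K)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:R}, Lemma~\ref{lem:pair} applies to every pair. We multiply~\eqref{eq:pair} by $\omega$ and average. Since $\phi(m)+r^2=\phi(u)-2ur$, we obtain
\begin{equation}\label{eq:pick}
\av{|Z|\phi(x_j)}\le\phi(u)-(1-\vartheta)\Sigma.
\end{equation}

We next bound the deviation of $Z$ from $1$ in terms of $\Sigma$. We have $e^{-2K}\le\omega\le e^{2K}$, and $\omega$ is a $Ke^{2K}$-Lipschitz function of $2|h|$ with mean $1$. Hence
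\begin{equation}\label{eq:varomega}
\av{(\omega-1)^2}\le4K^2e^{4K}\av{h^2}.
\end{equation}
The cross term in $\av{(\omega-1-2\omega\chi r)^2}$ vanishes by antisymmetry. Using also $|\phi'|\le2$ on $[-1,1]$, we get
\[
\av{(Z-1)^2}\le4K^2e^{6K}\Sigma,\qquad\av{(\phi(x_j)-\phi(u))^2}\le4e^{2K}\Sigma.
\]
Let $K_1:=Ke^{4K}$. As $\av{Z-1}=0$ and $0<\phi\le4$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:moments}
\av{(Z-1)\phi(x_j)}\le4K_1\Sigma,\qquad\av{(Z-1)^2\phi(x_j)}\le16K_1^2\Sigma.
\end{equation}

Suppose that $\alpha,c>0$ are such that all values of $Z$ satisfy
\begin{equation}\label{eq:taylor}
|Z|^{1+\alpha}\le|Z|+\alpha(Z-1)+c\,(Z-1)^2.
\end{equation}
By~\eqref{eq:pick} and~\eqref{eq:moments}, the lemma then holds provided that
\begin{equation}\label{eq:budget}
4\alpha K_1+16cK_1^2\le1-\vartheta.
\end{equation}
For $\alpha\le1$ we have $|Z|^{1+\alpha}\le(1-\alpha)|Z|+\alpha Z^2\le|Z|+\alpha(Z^2-Z)$. This is~\eqref{eq:taylor} with $c=\alpha$, and~\eqref{eq:budget} holds for $\alpha$ small enough.

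Finally, let $0<K\le1/100$ and $\alpha=1/(20K)$. Then $|Z-1|\le7K\le1/\alpha\le1$, and Taylor's formula gives~\eqref{eq:taylor} with $c=3\alpha^2$. Since $K_1\le1.05K$, the left-hand side of~\eqref{eq:budget} is at most $0.35$. The right-hand side is at least $0.49$.
\end{proof}

\subsection{Iteration and concentration}
We recall the bounded differences inequality.

\begin{theorem}[McDiarmid~\cite{McD89}]\label{thm:mcd}
Let $Y$ be a function of finitely many independent random variables, and suppose that changing the $i$-th variable changes $Y$ by at most $c_i$. For $a\ge0$, each of $\Pr(Y-\Ex Y\ge a)$ and $\Pr(Y-\Ex Y\le-a)$ is at most $\exp(-2a^2/\sum_ic_i^2)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $q:=1+1/\alpha$ be the conjugate exponent of $1+\alpha$, and let $L:=R^2/(R^2-1)$. By~\eqref{eq:derivative}, H\"older's inequality, and Lemma~\ref{lem:update},
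\[
|\dot u|^q\le\av{|Z|^{1+\alpha}\phi(x_j)}^{q-1}\av{\frac{|\dot x_j|^q}{\phi(x_j)^{q-1}}}
\le\phi(u)^{q-1}\sum_jP_{ij}\frac{|\dot x_j|^q}{\phi(x_j)^{q-1}}.
\]
Apply this to the Lipschitz curves $\bx^{(t)}(\tau):=F^t(\bx+\tau(\by-\bx))$, for $\tau\in[0,1]$. For almost every $\tau$, the vectors with entries $\Psi_i^{(t)}:=|\dot x_i^{(t)}|^q\phi(x_i^{(t)})^{1-q}$ satisfy $\Psi^{(t+1)}\le P\Psi^{(t)}$ for all $t$. Hence $\Psi^{(t)}\le P^t\Psi^{(0)}$. Since $R^2-1\le\phi\le R^2$ on $[-1,1]$, this gives
\[
|\dot x_i^{(t)}|^q\le L^{q-1}\sum_j(P^t)_{ij}|x_j-y_j|^q.
\]
Taking $q$-th roots and integrating over $\tau$ proves~\eqref{eq:pointwise}. Letting $t\to\infty$ proves~\eqref{eq:lipschitz}.

For the concentration bound, define
\[
Y(\bx):=\min\Big\{\tfrac12\sum_i\pi_i|x_i-y_i|\ :\ \by\in[-1,1]^V,\ \Phi(\by)\le\theta\Big\}.
\]
By~\eqref{eq:lipschitz}, $\Phi(\bx)\le\theta+2L\,Y(\bx)^{1/q}$. Theorem~\ref{thm:mcd} applies to $Y=Y(\bx^{(0)})$ with $c_i=\pi_i$. Since $\Pr(Y=0)\ge1/2$, the lower tail bound implies $\Ex Y\le\|\pi\|_2$. The upper tail bound then gives $\Pr(Y>(1+z)\|\pi\|_2)\le e^{-2z^2}$. This controls the deviations of $\Phi$ above $\theta$. The same argument with the set $\{\Phi\ge\theta\}$ controls those below $\theta$.
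\end{proof}

\section{On the failure of concentration for random initial states}\label{sec:random}
In this section we prove Theorem~\ref{thm:random}. The hypergraph consists of many modules, each made of a switch between two heavy blocks. By chance, a positive fraction of the switches start almost exactly at their unstable point. One further block is weakly connected to all modules and tips these switches in the same direction. Each tipped switch then drags its two heavy blocks with it.

\subsection{Reduction to a differential equation}
Fix a finite set $\mathcal B$, an integer $k\ge1$, and positive rational masses $m_B$ for $B\in\mathcal B$. Fix also integers $0\le k_{BB'}\le k$, with $k_{BB}=0$, whose nonzero entries define a connected graph on $\mathcal B$ when directions are ignored. Let $M$ be a large integer such that all $m_BM^3$ are even integers.

For each $B\in\mathcal B$ we create a \emph{block}, consisting of a center $o_B$, a partner $o_B'$, $k$ ports, and some leaves. The hyperedges are the following.
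\begin{enumerate}
\item Each block has $m_BM^3$ hyperedges of the form $\{o_B,o_B',\ell\}$, where $\ell$ is called a \emph{main leaf}. In version (a) there are two main leaves, each used $m_BM^3/2$ times. In version (b) every such hyperedge has its own leaf.
\item For each port $i$ of $B$ there are $M^2$ hyperedges $\{o_B,i,\ell\}$, each with its own new leaf.
\item For $B\ne B'$, we add $\{o_B,o_B',i\}$ for $k_{BB'}$ distinct ports $i$ of $B'$.
\end{enumerate}
Hyperedges of the third kind are \emph{external}, and the others are \emph{internal}. Version (b) is simple. In both versions, the main leaves of a block have a common state at all times $t\ge1$. With $\ell$ a main leaf of $B$, define
\[
\xi_B:=\tfrac13\big(x_{o_B}^{(1)}+x_{o_B'}^{(1)}+x_\ell^{(1)}\big).
\]
We compare the dynamics with the system
\begin{equation}\label{eq:blocks}
m_B\dot X_B=\sum_{B'}\Big(k_{BB'}\,\gamma(X_{B'}-X_B)+k_{B'B}\,(X_{B'}-X_B)\Big).
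\end{equation}
Its vector field is Lipschitz on $[-1,1]^{\mathcal B}$, and its solutions stay in the interval spanned by their initial coordinates. An external hyperedge exerts different forces on its two blocks, which is why the average is not conserved.

\begin{lemma}\label{lem:reduction}
Fix $T>0$, and let $X$ solve~\eqref{eq:blocks} with $X(0)=\xi$. As $M\to\infty$, uniformly in $\bx^{(0)}\in[-1,1]^V$,
\[
\min_BX_B(T)-o(1)\le\Phi(\bx^{(0)})\le\max_BX_B(T)+o(1).
\]
\end{lemma}
\begin{proof}
Implicit constants may depend on $g$ and on the fixed data, but not on $M$, $t$, or $\bx^{(0)}$.

\emph{Agreement within blocks.} There are $O(1)$ external hyperedges, and their vertices have degree at least $M^2$ for large $M$. Ignoring them thus changes each update by $O(M^{-2})$. All internal hyperedges of $B$ contain $o_B$. Up to this error, a vertex other than $o_B$ therefore gives weight $1/2$ to $o_B$, and total weight $1/2$ to the rest of the block. The center gives all its weight to the rest of the block. Over two steps, every vertex of $B$ gives weight at least $1/4$ to $o_B$. If $\Delta_t$ is the largest difference between two states in the same block, it follows that $\Delta_{t+2}\le\frac34\Delta_t+O(M^{-2})$. So there is $t_0=O(\log M)$ such that $\Delta_t=O(M^{-2})$ for all $t\ge t_0$.

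\emph{Initial values.} Let $Y_B^{(t)}$ be the degree-weighted mean state of $B$. For $t\ge1$, consider the three states of $o_B$, $o_B'$, and a main leaf. Each is replaced by the mean of the other two, up to $O(1/M)$. Their mean thus moves by $O(1/M)$ per step, and $Y_B^{(t_0)}=\xi_B+O(M^{-1}\log M)$.

\emph{Evolution.} Let $t\ge t_0$. By~\eqref{eq:F}, with all states on the right taken at time $t$,
\[
|N_i|\big(x_i^{(t+1)}-x_i^{(t)}\big)=\sum_{\{j,l\}\in N_i}\frac{|N_i|}{z_i}\,g(|x_j-x_l|)\Big(\frac{x_j+x_l}2-x_i\Big).
\]
Here $|N_i|/z_i=1+O(M^{-2})$ for every $i$. We sum over $i\in B$ and group the terms by hyperedge. For an internal hyperedge, the three differences in parentheses are $O(M^{-2})$ and sum to zero, and their coefficients are $1+O(M^{-2})$. The $O(M^3)$ internal hyperedges therefore contribute $O(1/M)$ in total.

Now consider an external hyperedge $\{o_B,o_B',i\}$ with $i\in B'$. Up to $O(M^{-2})$, it contributes $\frac12\gamma(Y_{B'}-Y_B)$ at each of $o_B,o_B'$, and $Y_B-Y_{B'}$ at $i$. The degrees in $B$ sum to $3m_BM^3+O(M^2)$. Writing~\eqref{eq:blocks} as $\dot X=\mathcal V(X)$, we conclude that
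\[
Y^{(t+1)}-Y^{(t)}=\frac1{3M^3}\big(\mathcal V(Y^{(t)})+O(1/M)\big).
\]
This is a perturbed Euler scheme. By the discrete Gr\"onwall inequality, $Y^{(t)}=X(T)+o(1)$ at time $t=t_0+\lfloor3M^3T\rfloor$. Proposition~\ref{prop:consensus} and the bound on $\Delta_t$ complete the proof.
\end{proof}

\subsection{On the limit system}
Let $N\in\mathbb N$ and $\eps:=1/k$. We take blocks $\mathsf A_j,\mathsf B_j,\mathsf U_j$ for $1\le j\le N$, and one block $\mathsf W$. Each $\mathsf U_j$ has mass $\eps^2$, and all other blocks have mass $1$. The nonzero connections are
\[
k_{\mathsf U_j\mathsf A_j}=k_{\mathsf U_j\mathsf B_j}=k,\qquad k_{\mathsf U_j\mathsf W}=k_{\mathsf W\mathsf U_j}=1.
\]
Put $\psi(d):=d+\gamma(d)$. After rescaling time by the factor $k$, system~\eqref{eq:blocks} becomes
\begin{equation}\label{eq:system}
\begin{aligned}
\dot a_j&=u_j-a_j,&\qquad\eps^2\dot u_j&=\gamma(a_j-u_j)+\gamma(b_j-u_j)+\eps\psi(w-u_j),\\
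\dot b_j&=u_j-b_j,&\dot w&=\eps\textstyle\sum_j\psi(u_j-w).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:tipping}
Let $\rho\in(0,1]$ satisfy $\gamma'(\rho)<0$, and let $\mathcal X\subset[-\rho,\rho]$ be a finite set containing $-\rho$, $0$, and $\rho$. There is $c_0>0$ such that, for every $N$, one can choose $k$ and $T'$ with the following property.

Take any initial values $(a_j,b_j,u_j)(0)\in\mathcal X^3$, and let $N_0$ be the number of these triples that equal $(\rho,-\rho,0)$. Consider the two solutions of~\eqref{eq:system} with $w(0)=\rho$ and $w(0)=-\rho$. At time $T'$, every coordinate of the first exceeds every coordinate of the second by at least $(c_0^2N_0-7)/N$.
\end{proposition}
\begin{proof}
Choose $c_0\in(0,\rho/8)$ such that $\gamma'<0$ on $[\rho-2c_0,\rho+c_0]$. We mark the two solutions by superscripts $\pm$. All their coordinates stay in $[-\rho,\rho]$. Positive constants $c,C$ depend only on $g$ and $\mathcal X$, while $C_N$ may also depend on $N$. We fix $T\ge1$, to be chosen in terms of $N$ in Step~4, and take $\eps$ sufficiently small in terms of $N$ and $T$.

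\emph{Step 1: coordinates.} Set $\mu_j:=(a_j+b_j)/2$, $r_j:=(a_j-b_j)/2$, and $v_j:=u_j-\mu_j$. Then $r_j(\tau)=r_j(0)e^{-\tau}$ in both solutions, and
\begin{equation}\label{eq:v}
\dot\mu_j=v_j,\qquad\eps^2\dot v_j=\gamma(r_j-v_j)-\gamma(r_j+v_j)-\eps^2v_j+\eps\psi(w-u_j).
\end{equation}
We have $\gamma(r-v)-\gamma(r+v)=-(g_1+g_2)v+(g_1-g_2)r$, where $g_1,g_2$ are values of $g$. Variation of constants therefore gives, for all $\tau\ge0$,
\begin{equation}\label{eq:vbound}
|v_j(\tau)|\le2e^{-c\tau/\eps^2}+C\big(|r_j(0)|e^{-\tau}+\eps\big).
\end{equation}

\emph{Step 2: comparison in an arbitrary module.} If $r_j(0)=0$, then~\eqref{eq:vbound} gives $|\mu_j^\pm(T)-\mu_j(0)|\le C\eps T$.

Suppose that $r_j(0)\ne0$, so that $|r_j(0)|\ge c$. We claim that $u_j^+\le w^+$ on $[0,T]$. This holds at time $0$. Since $|\dot w^+|\le CN\eps$, we have $w^+\ge\rho-CN\eps T$ on $[0,T]$. On this interval, one of $a_j^+,b_j^+$ is at most $\rho-ce^{-T}$, and the other is at most $\rho$. Whenever $u_j^+\ge w^+$, we thus have
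\[
\eps^2\dot u_j^+\le-ce^{-T}+CN\eps T.
\]
For small $\eps$ this implies $\dot u_j^+<\dot w^+$, which proves the claim. In the same way, $u_j^-\ge w^-$ on $[0,T]$.

The last term of~\eqref{eq:v} is therefore nonnegative in the first solution and nonpositive in the second. Let $v_j^0$ solve the scalar equation for $v_j$ without that term, with the same initial value. Here we extend $\gamma$ to a Lipschitz function on $\mathbb R$ if necessary. The comparison principle for scalar equations gives
\begin{equation}\label{eq:order}
v_j^+\ge v_j^0\ge v_j^-\qquad\text{on }[0,T].
\end{equation}
In particular, $\mu_j^+(T)\ge\mu_j^-(T)$.

\emph{Step 3: modules starting from $(\rho,-\rho,0)$.} For these modules $\mu_j(0)=0$ and $v_j^0\equiv0$, so $v_j^+\ge0$ on $[0,T]$ by~\eqref{eq:order}. For $\tau\le c_0$ we have $r_j\in[\rho-c_0,\rho]$ and $\mu_j^+\le2c_0$. If also $v_j^+\le c_0$, then
\[
\gamma(r_j-v_j^+)\ge\gamma(r_j+v_j^+),\qquad w^+-u_j^+\ge\rho-CN\eps T-3c_0\ge\rho/2.
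\]
Since $\psi(d)\ge d$ for $d\ge0$, it follows that $\dot v_j^+\ge\rho/(2\eps)-c_0$ at such times. For small $\eps$, this forces $v_j^+\ge c_0$ on $[c_0/2,c_0]$. Hence $\mu_j^+(T)\ge c_0^2/2$, and symmetrically $\mu_j^-(T)\le-c_0^2/2$. Writing $\bar\mu:=\frac1N\sum_j\mu_j$ and using Step~2, we obtain
\begin{equation}\label{eq:gap}
\bar\mu^+(T)-\bar\mu^-(T)\ge\frac{c_0^2N_0}N-C\eps T\ge\frac{c_0^2N_0-1}N.
\end{equation}

\emph{Step 4: the gap survives.} Consider either solution, and put $y_j:=(a_j+b_j+\eps^2u_j)/(2+\eps^2)$. By~\eqref{eq:vbound}, the numbers $a_j,b_j,u_j,y_j$ differ by at most $C(e^{-\tau}+\eps)$. We add the three equations of module $j$ and use $|\gamma(d)-d|\le Cd^2$. Together with the equation for $w$, this gives
\begin{equation}\label{eq:slow}
2\dot y_j=\eps\psi(w-y_j)+\mathcal E_j,\qquad\dot w=\eps\sum_j\psi(y_j-w)+\mathcal E_0,
\end{equation}
where all errors satisfy $|\mathcal E_j|\le C_N(e^{-2\tau}+\eps^2)$.

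Without the errors, system~\eqref{eq:slow} conserves $\bar y:=(w+2\sum_jy_j)/(2N+1)$. Moreover, the quantity $E:=(w-\bar y)^2+2\sum_j(y_j-\bar y)^2$ then satisfies
\[
\dot E=-2\eps\sum_j(w-y_j)\psi(w-y_j)\le-2\eps\sum_j(w-y_j)^2\le-\eps E.
\]
The last inequality holds because a weighted mean minimizes the weighted sum of squared deviations. So there is $T_1$, depending only on $N$, such that the system without errors brings all coordinates within $1/N$ of $\bar y$ in time $T_1/\eps$.

Set $T':=T+T_1/\eps$. The vector field in~\eqref{eq:slow} has Lipschitz constant at most $C_N\eps$, and the integrals of $|\mathcal E_j|$ over $[T,T']$ are at most $C_N(e^{-2T}+\eps)$. Also, $|\bar y(T)-\bar\mu(T)|\le1/N+\eps^2$. By Gr\"onwall's inequality, all coordinates of~\eqref{eq:system} at time $T'$ are within
\[
2/N+C_N(e^{-T}+\eps)
\]
of $\bar\mu(T)$. Choosing first $T$ large and then $\eps$ small makes this at most $3/N$. The proposition now follows from~\eqref{eq:gap}.
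\end{proof}

\subsection{On the initial values of the blocks}
\begin{proof}[Proof of Theorem~\ref{thm:random}]
We use version (a) or (b) of the construction, according to the hypothesis. We first identify the behavior of $\xi_B$ as $M\to\infty$.

In version (a), $\xi_B=\hat\xi_B+O(1/M)$, where $\hat\xi_B$ is computed using only the hyperedges of the first kind. It is a fixed function of the initial states of $o_B$, $o_B'$, and the two main leaves. It equals $\pm1$ if these four states all equal $\pm1$. By symmetry, it equals $0$ if $o_B,o_B'$ have opposite states and the two main leaves have opposite states. Let $\rho:=1$, let $\mathcal X$ be the range of this function, and let $S$ consist of these four vertices of $\mathsf W$.

In version (b), we have $p=1/2$. By the law of large numbers, $x_{o_B}^{(1)}=x_{o_B'}^{(0)}/(1+g(2))+o(1)$ in probability, and the same holds with $o_B$ and $o_B'$ exchanged. Therefore $\xi_B-\hat\xi_B\to0$ in probability, where
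\[
\hat\xi_B:=\frac13\Big(\frac2{1+g(2)}+1\Big)\frac{x_{o_B}^{(0)}+x_{o_B'}^{(0)}}2=\rho_*\,\frac{x_{o_B}^{(0)}+x_{o_B'}^{(0)}}2.
\]
Let $\rho:=\rho_*$, $\mathcal X:=\{-\rho,0,\rho\}$, and $S:=\{o_{\mathsf W},o_{\mathsf W}'\}$.

In both cases $\gamma'(\rho)<0$ by hypothesis, and $\hat\xi_{\mathsf W}=\pm\rho$ for the initial state $\bx^\pm$. The other $\hat\xi_B$ are the same for $\bx^+$ and $\bx^-$. They are i.i.d., and their law gives positive mass to $-\rho$, $0$, and $\rho$ and does not depend on $N,k,M$. So $N_0$ is binomial with parameters $N$ and some fixed $p_0>0$.

Given $N$, choose $k$ and $T'$ by Proposition~\ref{prop:tipping}. The solution of~\eqref{eq:system} at time $T'$ is Lipschitz in its initial values. By Lemma~\ref{lem:reduction}, we can then choose $M$ so large that, with probability at least $1-1/N$,
\[
\Phi(\bx^+)-\Phi(\bx^-)\ge(c_0^2N_0-8)/N.
\]
As $N\to\infty$, the right-hand side exceeds $\delta:=c_0^2p_0/2$ with high probability. Finally, for large $M$ every degree is at most $2M^3$, while the degrees sum to at least $6NM^3$. Hence $\pi_{\max}\le1/N$.
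\end{proof}

\section{On a class of bounded-degree hypergraphs with a decisive vertex}\label{sec:sparse}
To prove Theorem~\ref{thm:sparse}, we join two expanders by the switch of Proposition~\ref{prop:switch}.

\begin{lemma}\label{lem:expander}
For every even $k\ge100$ there are arbitrarily large simple $3k$-regular hypergraphs for which $\|P\bx\|_2\le\frac12\|\bx\|_2$ whenever $\sum_ix_i=0$.
\end{lemma}
\begin{proof}
By Friedman's theorem~\cite{Fri08}, there are arbitrarily large simple $k$-regular graphs whose adjacency eigenvalues, apart from the simple eigenvalue $k$, are at most $2\sqrt{k-1}+1\le k/4$ in absolute value. Replace each vertex $i$ by two vertices $i,i'$, and each edge $\{i,j\}$ by the four triples in $\{i,i',j,j'\}$. The resulting hypergraph is simple and $3k$-regular, so $P$ is symmetric. On vectors with $x_{i'}=-x_i$, it acts as multiplication by $-1/3$. On vectors with $x_{i'}=x_i$, it acts as $\frac13\mathrm{Id}+\frac23P'$, where $P'$ is the transition matrix of the graph. All nontrivial eigenvalues of $P$ thus lie in $[-1/3,1/2]$.
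\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Take two copies $\mathsf A,\mathsf B$ of a hypergraph from Lemma~\ref{lem:expander} on $N$ vertices, with corresponding marked vertices $i_{\mathsf A},i_{\mathsf B}$. Add two vertices $o,o'$ and the hyperedges $\{o,o',i_{\mathsf A}\}$ and $\{o,o',i_{\mathsf B}\}$. Give the initial state $+1$ to $\mathsf A\cup\{o'\}$ and the initial state $-1$ to $\mathsf B$.

If $o$ starts at $-1$, then the automorphism exchanging $\mathsf A$ with $\mathsf B$ and $o$ with $o'$ changes the sign of the initial state. The consensus value is then $0$. We show that it is at least some $\delta>0$ if $o$ starts at $+1$, for $k$ large enough and all $N$. In this case $o$ and $o'$ always have a common state $u_t$. All constants below depend only on $\lambda$.

\emph{The two copies stay nearly constant.} Let $a_t$ be the mean state of $\mathsf A$, and let $e_t^2:=\sum_{i\in\mathsf A}(x_i^{(t)}-a_t)^2$. Let $F^{\mathsf A}$ and $P^{\mathsf A}$ refer to the isolated copy. In the notation of Section~\ref{sec:stable}, inequality~\eqref{eq:varomega} and Cauchy--Schwarz give
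\[
\big|F_i^{\mathsf A}(\bx^{(t)})-(P^{\mathsf A}\bx^{(t)})_i\big|=\big|\av{(\omega-1)(x_j^{(t)}-a_t)}\big|\le C\sum_jP_{ij}^{\mathsf A}(x_j^{(t)}-a_t)^2.
\]
These errors sum to at most $Ce_t^2$. On $\mathsf A$, the true update differs from $F^{\mathsf A}$ only at $i_{\mathsf A}$. The difference there is $(u_t-F_{i_{\mathsf A}}^{\mathsf A}(\bx^{(t)}))/(z+1)$, where the isolated normalization factor satisfies $z\ge ck$ and $z=3k(1+O(e_t))$. Hence
\[
e_{t+1}\le\tfrac12e_t+Ce_t^2+C/k.
\]
Since $e_0=0$, induction gives $e_t\le4C/k$ for all $t$, if $k$ is large. Summing the updates over $\mathsf A$ and writing $\eta:=1/(3kN)$, we obtain
\[
a_{t+1}-a_t=\eta\big(u_t-a_t+O(1/k)\big).
\]
The same estimates hold for $\mathsf B$ and its mean $b_t$.

Put $\mu_t:=(a_t+b_t)/2$, $r_t:=(a_t-b_t)/2$, and $v_t:=u_t-\mu_t$, so that $\mu_0=0$ and $r_0=v_0=1$. Then $r_{t+1}=(1-\eta)r_t+O(\eta/k)$. Hence $r_t=e^{-\eta t}+O(1/k)$, uniformly in $t$. By Proposition~\ref{prop:switch},
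\begin{equation}\label{eq:sparse}
v_{t+1}=G(e^{-\eta t},v_t)+O(1/k),\qquad\mu_{t+1}-\mu_t=\eta\big(v_t+O(1/k)\big).
\end{equation}

\emph{A lower bound for the switch.} The function $G(r,v)$ is odd and increasing in $v$, and it is increasing in $r\ge0$ when $v>0$. Let $\rho_c:=\beta^{-1/2}<1$. We have $G(\rho_c,v)<v$ for all $v>0$. For each $r>\rho_c$, we have $G(r,v)>v$ for all small $v>0$. We now choose constants in the following order.
\begin{enumerate}
\item Take $\rho_1\in(\rho_c,1)$ and $c_1\in(0,1)$ with $G(\rho_1,c_1)>c_1$, and set $\delta:=\frac12c_1\log(1/\rho_1)$.
\item Take $T>1+\log(1/\rho_1)$ with $e^{-T}\le\delta/4$, and $\zeta>0$ with $\zeta(T+1)\le\delta/4$.
\item Take $\rho_2\in(\rho_c,\rho_1)$ with $G(\rho_2,\zeta)<\zeta$, and $c_2\in(0,c_1)$ with $G(\rho_2,c_2)>c_2$.
\end{enumerate}
Define the nonincreasing sequence
\[
\ell_t:=\begin{cases}c_1&\text{if }e^{-\eta t}\ge\rho_1,\\ c_2&\text{if }\rho_2\le e^{-\eta t}<\rho_1,\\ -\zeta&\text{if }e^{-\eta t}<\rho_2.\end{cases}
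\]
By these choices, $G(e^{-\eta t},\ell_t)-\ell_t$ is bounded below by a positive constant independent of $t,k,N$. For large $k$, this constant exceeds the error in the first equation of~\eqref{eq:sparse}. By induction, $v_t\ge\ell_t$ for all $t$.

\emph{Conclusion.} At time $t=\lceil T/\eta\rceil$, the second equation of~\eqref{eq:sparse} gives $\mu_t\ge2\delta-\zeta T-O(T/k)$. Every state at this time is at least
\[
\mu_t-e^{-T}-\zeta-O(1/k)\ge\tfrac32\delta-O(T/k).
\]
This is at least $\delta$ for $k$ large enough, independently of $N$. By Proposition~\ref{prop:consensus}, the consensus value is at least $\delta$.
\end{proof}

\begin{thebibliography}{NML20}

\bibitem[Att26]{Att26}
Propagation of chaos for normalized Gaussian attention: noncompact laws and joint limits.
Preprint, arXiv:2612.16942, 2026.

\bibitem[Bur84]{Bur84}
Donald L. Burkholder.
Boundary value problems and sharp inequalities for martingale transforms.
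\emph{Annals of Probability}, 12(3):647--702, 1984.

\bibitem[CCL24]{CCL24}
Simone Cerreia-Vioglio, Roberto Corrao, and Giacomo Lanzani.
Dynamic opinion aggregation: long-run stability and disagreement.
\emph{Review of Economic Studies}, 91(3), 2024.

\bibitem[CGL23]{CGL23}
Emilio Cruciani, Emanuela L. Giacomelli, and Jinyeop Lee.
On the convergence of nonlinear averaging dynamics with three-body interactions on hypergraphs.
arXiv:2304.07203, 2023.

\bibitem[Che95]{Che95}
Yizong Cheng.
Mean shift, mode seeking, and clustering.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 17(8):790--799, 1995.

\bibitem[DeG74]{DeG74}
Morris H. DeGroot.
Reaching a consensus.
\emph{Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem[Ell85]{Ell85}
Richard S. Ellis.
\emph{Entropy, Large Deviations, and Statistical Mechanics}.
Springer, 1985.

\bibitem[Fri08]{Fri08}
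Joel Friedman.
A proof of Alon's second eigenvalue conjecture and related problems.
\emph{Memoirs of the American Mathematical Society}, 195(910), 2008.

\bibitem[GJ10]{GJ10}
Benjamin Golub and Matthew O. Jackson.
Na\"ive learning in social networks and the wisdom of crowds.
\emph{American Economic Journal: Microeconomics}, 2(1):112--149, 2010.

\bibitem[Kaz94]{Kaz94}
Norihiko Kazamaki.
\emph{Continuous Exponential Martingales and BMO}.
Lecture Notes in Mathematics 1579. Springer, 1994.

\bibitem[McD89]{McD89}
Colin McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[NML20]{NML20}
Leonie Neuh\"auser, Andrew Mellor, and Renaud Lambiotte.
Multibody interactions and nonlinear consensus dynamics on networked systems.
\emph{Physical Review E}, 101:032310, 2020.

\bibitem[PM90]{PM90}
Pietro Perona and Jitendra Malik.
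Scale-space and edge detection using anisotropic diffusion.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 12(7):629--639, 1990.

\bibitem[SNL21]{SNL21}
Rohit Sahasrabuddhe, Leonie Neuh\"auser, and Renaud Lambiotte.
Modelling non-linear consensus dynamics on hypergraphs.
\emph{Journal of Physics: Complexity}, 2(2):025006, 2021.

\end{thebibliography}
\end{document}
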